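# Robust Data Fusion via Signed Weights: How Large Must Outliers Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $d$-dimensional linear regression with $n$ clean target observations and $N$ external observations. A fixed fraction of the external data, possibly a majority, carries covariate-dependent mean shifts of size at least $b$. We determine how large $b$ must be for the external data to deliver the clean-data rate $\sqrt{d/N}$. The answer is governed by the smoothness of the error density, through a logarithmic integral of its characteristic function. Every positive gap suffices for Laplace errors. The critical gap is asymptotic to $(2\sqrt\nu/\pi)\log\log(N/d)$ for $t_\nu$ errors and is of order $\sqrt{\log(N/d)}$ for normal errors. At a fixed gap, we find the exact minimax exponent for $t_\nu$, logistic and normal errors. The estimators make one pass through the data and allow negative weights. We also show that the target data can learn these weights. A single estimator that knows neither the error law, the gap nor the outlier fraction attains all these rates up to an additive term $\log^7(N/d)/\sqrt n$.

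## 1 Introduction

Data fusion is most attractive when reliable data are scarce and less reliable data are plentiful. Often only part of the external source follows the target model, and the analyst does not know which part. The basic question is how much such a source is worth.

Wang, Wang and Chen (2025) formulated this problem for linear regression with mean-shift outliers. They proposed keeping the external observations that have the smallest residuals from a target-only fit. Their error bound for this method (their Theorem 3) assumes normal errors and shifts of order at least $\sqrt{\log N}$, and it does not vanish at a fixed outlier fraction. For $t_\nu$ errors, their Proposition 3 certifies a clean subsample only if the shifts grow polynomially with its size. This suggests that heavy tails make transfer harder. They give no lower bounds, so it was not known which of these requirements belong to the problem and which to the method.

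In this study, we prove matching upper and lower bounds. Table 1 summarizes them when the target size $n$ is a large constant multiple of $d$.

**Table 1.** Here $L=\log(N/d)$ and $\theta=\frac2\pi\arccos\operatorname{sech}\frac{\pi b}{2\tau}$.

| External errors | Gap needed for the rate $\sqrt{d/N}$ | Minimax error at a fixed gap $b$ |
|---|---|---|
| Laplace; symmetric stable of index $<1$ | any $b>0$ | $O(\sqrt{d/N})$ |
| $t_\nu$ ($\tau=\sqrt\nu$); logistic ($\tau=\pi$) | $\{1+o(1)\}(2\tau/\pi)\log L$ | $(d/N)^{\theta/2+o(1)}$ |
| Normal with variance $\sigma^2$ | of order $\sqrt L$ | $\exp[-\{1+o(1)\}b\sqrt L/\sigma]$ |

Thus a gap of order $\sqrt L$ is necessary for the clean-data rate under normal errors, but heavy-tailed $t_\nu$ errors are far easier. Consistent estimation is possible at every fixed gap, even though individual outliers cannot then be identified reliably.

The optimal weights depend on the error law, which is seldom known. However, they are described by a single function of the residual, and we show that the target data can learn this function at a cost that is nearly free of $d$.

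Section 2 reviews related work and sets up the problem. Section 3 treats a known error law and Section 4 an unknown one. Section 5 concludes. All proofs are in the supplementary material.

## 2 Transfer Learning under Separated Mean Shifts

### 2.1 Overview of Mean-Shift Contamination and Transfer Learning

Transfer learning for regression usually assumes that the target and source coefficients are close (Li, Cai and Li, 2022). Mean-shift models instead allow individual observations to deviate (She and Owen, 2011). Charikar, Steinhardt and Valiant (2017) used a few trusted observations to overcome a majority of outliers.

The existing minimax theory for mean shifts has no gap condition. Cai and Jin (2010) assumed smoothly distributed shifts, and Carpentier et al. (2021) assumed positive shifts. Kotekal and Gao (2024) proved the rate $(\log N)^{-1/2}$ for a normal location with a fixed minority of arbitrary shifts. Diakonikolas et al. (2025) gave an efficient multivariate estimator, and Diakonikolas et al. (2026a) treated general known error laws. Diakonikolas et al. (2026b) studied regression with arbitrary covariate-dependent contamination of the responses. To our knowledge, the effect of a gap has not been determined even for $d=1$.

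We use several known ideas. Division by the error characteristic function is standard in deconvolution (Stefanski and Carroll, 1990). The link between compact support and the logarithmic integral is due to Paley and Wiener (1934) and Ingham (1934). Butucea and Taupin (2008) used smooth weight functions to obtain parametric rates in errors-in-variables regression. Our kernel for normal errors is built on that of van der Maas (1954), and Wu and Yang (2019) exploited a gap with Chebyshev polynomials in support-size estimation.

Our lower bounds follow the duality approach of Donoho and Liu (1991) and of Polyanskiy and Wu (2019), who also use complex analysis. We combine it with a conditional Fano construction in the spirit of Diakonikolas et al. (2026b). Section 4 draws on slicing (Li, 1991) and linear aggregation (Tsybakov, 2003).

### 2.2 Problem Setup & General Form of the Estimators

We observe two independent i.i.d. samples, a target sample of size $n$ and an external sample of size $N$:
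$$
y=x^\top\beta_0+\xi\quad\text{(target)},\qquad y=x^\top\beta_0+\gamma+\varepsilon\quad\text{(external)} .
$$
The error $\varepsilon$ is independent of $(x,\gamma)$. It has density $f$ and characteristic function $\varphi$.

**Assumption 1.** The covariate $x\in\mathbb R^d$ has the same law in both samples, and $\Sigma=\mathbb E(xx^\top)$ is invertible. For some $K\ge1$, $\mathbb P(|u^\top\Sigma^{-1/2}x|\ge z)\le2e^{-z^2/K^2}$ for all unit vectors $u$ and all $z>0$. The error $\xi$ is independent of $x$, with mean zero and variance at most $K^2$.

**Assumption 2.** For some $0<p<1$ and $b>0$, almost surely $\mathbb P(\gamma\ne0\mid x)\le p$, and either $\gamma=0$ or $|\gamma|\ge b$.

An intercept is allowed. Subject to Assumption 2, the shifts may depend on $x$ in any way. With an intercept and $p\ge1/2$, the external data alone do not identify $\beta_0$.

Write $\|v\|_\Sigma^2=v^\top\Sigma v$. Fix $f$ and the covariate law. The minimax error $R(b)$ is the infimum of all $r$ for which some estimator satisfies
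$$
\mathbb P(\|\hat\beta-\beta_0\|_\Sigma>r)\le1/4
$$
for every $\beta_0$, every admissible law of $\xi$ and every admissible law of $\gamma$ given $x$. Clearly $R(b)$ is nonincreasing in $b$.

Put $L=\log(N/d)$ and $m=\lceil L\rceil$, and write $\wedge$ for a minimum. Positive constants $c,C$ may depend on $K$, $p$, $f$ and the quantities in Assumptions 3 and 4 below. They may also depend on a slack parameter $\eta$, and on $b$ when $b$ is declared fixed. They never depend on $n$, $N$ or $d$. **Throughout, $n\ge Cd$ and $N\ge Cd$ for a sufficiently large $C$.** In particular, $L$ is large.

Our estimators run for $J=m^2$ rounds, numbered $i=J,J-1,\ldots,1$. From $\lceil n/2\rceil$ target observations we compute the sample second-moment matrix $\hat\Sigma$ and the least-squares pilot $\beta^{(J)}$. Round $i$ uses a fresh external subsample $\Xi_i$ of size $N_i=\lfloor N/\{i(i+1)\}\rfloor$. For a score function $\psi_i$, it sets
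$$
\beta^{(i-1)}=\beta^{(i)}+S_i(\psi_i),\qquad S_i(\psi)=\hat\Sigma^{-1}\frac1{N_i}\sum_{e\in\Xi_i}x_e\,\psi(y_e-x_e^\top\beta^{(i)}). \tag{1}
$$
The output is $\beta^{(0)}$.

### 2.3 Weighting Strategies

Giving weight $w(|u|)\ge0$ to a residual $u$ corresponds to the score $\psi(u)=uw(|u|)$. Huber regression and iterated selection of small residuals both solve estimating equations of this form. No such equation is unbiased at a fixed gap.

**Proposition 1.** *Let $x\equiv1$, $\beta_0=0$ and $\varepsilon\sim t_\nu$ with $\nu\ge1$. Let $\gamma=b$ with probability $p$ and $\gamma=0$ otherwise. Let $\psi$ be bounded, odd, nonnegative on $(0,\infty)$ and not almost everywhere zero. Then every root $s$ of $\mathbb E\psi(y-s)=0$ exceeds $\tfrac12pb\{2(1+b)\}^{-\nu-3}$.*

These equations need a gap polynomial in $N$ to bring the bias down to $N^{-1/2}$, whereas Theorem 2 shows that a gap of order $\log\log N$ suffices. We therefore allow negative weights, so that the contributions of the outliers can cancel on average.

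## 3 Transfer Learning with Deconvolved Scores

### 3.1 Deconvolved Scores and the Resulting Estimator

**Assumption 3.** There are $A\ge1$ and a continuous nondecreasing function $\Lambda$ on $[0,\infty)$, with $\sqrt t\le\Lambda(t)\le A(1+t^2)$, such that the following holds. The function $1/\varphi$ extends analytically from $(0,\infty)$ to an open set containing
$$
\Omega=\{t+iv:\ t>0,\ |v|\le(t\wedge1)/A\},
$$
and $|1/\varphi(t+iv)|\le e^{\Lambda(t)}$ on $\Omega$.

This requires neither moments nor symmetry. Examples follow Theorems 1 and 2.

We want $\mathbb E\psi(u+\varepsilon)$ to be close to $u$ near zero and negligible for $|u|\ge b$. We start from a real function $g(u)=\int G(t)e^{itu}dt$ of this shape and define
$$
\psi(u)=\int_{-T}^{T}\frac{G(t)}{\varphi(t)}e^{itu}\,dt,\qquad\text{so that}\qquad \mathbb E\psi(u+\varepsilon)=\int_{-T}^TG(t)e^{itu}\,dt. \tag{2}
$$

For $0<r<1/e$, call $g$ an *$r$-kernel of cost $V$* if $G$ is entire and, for some $T\in[1,4L^2]$:

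- **(K1)** $g(0)=0$, $g'(0)=1$ and $\|g\|_\infty+\|g''\|_\infty\le r^{-1/2}$.
- **(K2)** $|g(u)|\le r/\log(1/r)$ for $|u|\ge b-\sqrt r$.
- **(K3)** $\int_{-T}^T|G(t)|e^{\Lambda(|t|)}dt\le V$ and $\int_{|t|>T}|G(t)|\,dt\le e^{-L}$.
- **(K4)** For $|v|\le1$, the quantity $|G(t+iv)|e^{\Lambda(t)}$ is at most $e^L$ for $0\le t\le T$, and at most $e^{-L}$ at $t=T$.

Condition (K4) is used only in Section 4. Call an accuracy $\delta\le L^{-4}$ *feasible* if there are a constant $\bar r>0$ and a number $1\le V\le\delta\sqrt{N/d}$ such that an $r$-kernel of cost $V$ exists for every $r\in[\delta,\bar r]$.

**Proposition 2.** *Under Assumptions 1–3, let $\delta$ be feasible. Then there are deterministic scores $\psi_J,\ldots,\psi_1$ of the form (2) for which the output of (1) satisfies $\|\beta^{(0)}-\beta_0\|_\Sigma\le C\delta$ with probability at least $3/4$.*

### 3.2 Theoretical Analysis

For lower bounds, $\Lambda$ must describe the actual decay of $\varphi$.

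**Assumption 4.** The function $\varphi$ is absolutely continuous, $|\varphi(t)|+|\varphi'(t)|\le Ae^{-\Lambda(|t|)/A}$ almost everywhere, and $f(u)\ge e^{-A(1+u^2)}$ for all $u$.

The critical gap is expressed through
$$
\Gamma(s)=\int_1^\infty\frac{\Lambda(t)\wedge s}{t^2}\,dt .
$$

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(I) If $\Gamma(\infty)<\infty$, then $R(b)\le C\sqrt{d/(n+N)}$ for every fixed $b>0$.*

*(II) If $\Gamma(\infty)=\infty$, the same bound holds whenever $b\ge C\,\Gamma(L)$. If Assumption 4 also holds, then for $b\le c\,\Gamma(L)$,*
$$
R(b)\ge c\left\{\sqrt{d/n}\ \wedge\ e^{c\Gamma(L)^2}\sqrt{d/N}\right\}.
$$

Suppose Assumptions 3 and 4 both hold and $N/n\to\infty$. Then a fixed gap gives the clean-data rate **if and only if**
$$
\int\frac{\log|\varphi(t)|}{1+t^2}\,dt>-\infty .
$$

Laplace errors satisfy Assumption 3 with $\Lambda(t)=\sqrt t+C$, so they fall under (I). For $\varphi(t)=e^{-|t|^\alpha}$, take $\Lambda(t)=2t^\alpha+\sqrt t$. Part (I) applies when $\alpha<1$, and Assumption 4 holds when $1\le\alpha\le2$. The critical gap is of order $\log L$ for $\alpha=1$ and of order $L^{1-1/\alpha}$ for $1<\alpha\le2$.

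The lower bound holds for every covariate law in Assumption 1. When $x\equiv1$, it uses only i.i.d. shifts.

### 3.3 Exact Exponents below the Critical Gap

We say that $f$ has *analytic width* $\tau\in(0,\infty)$ if two conditions hold, with constants that may depend on $\tau_\pm$:

- Assumptions 3 and 4 hold with $\Lambda(t)=\tau_+t+C$ for every $\tau_+>\tau$.
- $|\varphi(t)|+|\varphi'(t)|\le Ce^{-\tau_-|t|}$ for every $\tau_-<\tau$.

The logistic law has $\varphi(t)=\pi t/\sinh(\pi t)$ and width $\pi$. For $\nu\ge1$, the $t_\nu$ law has width $\sqrt\nu$. Indeed, for $t>0$ its characteristic function is proportional to $t^{\nu/2}K_{\nu/2}(\sqrt\nu\,t)$. The Bessel function $K_{\nu/2}(z)$ has no zeros in the right half-plane and is asymptotic there to $\sqrt{\pi/(2z)}\,e^{-z}$ (Watson, 1944, §§7.23, 15.7).

Define
$$
\theta(b,\tau)=\frac2\pi\arccos\left(\operatorname{sech}\frac{\pi b}{2\tau}\right)\in(0,1).
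$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and fix $0<\eta<1$.*

*(I) Let $f$ have analytic width $\tau$, fix $b>0$, and put $\theta=\theta(b,\tau)$. Then*
$$
c\left\{\sqrt{d/n}\wedge(d/N)^{\theta/2+\eta}\right\}\le R(b)\le C\left\{\sqrt{d/n}\wedge(d/N)^{\theta/2-\eta}\right\}.
$$

*(II) Let $f$ have analytic width $\tau$, and put $b_*=(2\tau/\pi)\log L$. If $b\ge(1+\eta)b_*$, then $R(b)\le C\sqrt{d/(n+N)}$. If $b\le(1-\eta)b_*$, then*
$$
R(b)\ge c\left\{\sqrt{d/n}\wedge\exp(L^{\eta/5})\sqrt{d/N}\right\}.
$$

*(III) Let $\varepsilon\sim\mathcal N(0,\sigma^2)$ and fix $b>0$. Then*
$$
c\left\{\sqrt{d/n}\wedge L^{-3}e^{-b\sqrt L/\sigma}\right\}\le R(b)\le C\left\{\sqrt{d/n}\wedge e^{-(1-\eta)b\sqrt L/\sigma}\right\}.
$$

Part (I) says that $N$ contaminated observations are worth $d(N/d)^{\theta+o(1)}$ clean ones. The exponent does not depend on the outlier fraction. For $b=2$, it is about $0.95$ for Cauchy errors and $0.79$ for $t_3$ errors, and it decreases to zero as $\nu\to\infty$. Within the $t_\nu$ family, heavier tails therefore make the source more valuable.

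## 4 Transfer Learning with Target-guided Weights

### 4.1 Residual Slicing and the Estimator

The scores in Section 3 depend on $f$, $b$ and $p$. Since $S_i(\psi)$ is linear in $\psi$, we can instead choose the score by least squares on the target data.

Divide the residuals into the slices
$$
\big[\sinh(l/m),\ \sinh\{(l+1)/m\}\big),\qquad l\in\mathbb Z,\quad -3m^2\le l<3m^2 .
$$
Let $\mathcal D$ be the space of functions that are polynomials of degree less than $m^3$ on each slice and vanish outside the slices. Its dimension is $k=6m^5$.

**Algorithm 1 (Target-guided weighting).**

1. Compute $\hat\Sigma$ and the pilot $\beta^{(J)}$. If $n<L^{14}$, return the pilot as $\hat\beta_{\rm tg}$.
2. For $i=J,\ldots,1$, take $n_i=\lfloor n/\{3i(i+1)\}\rfloor$ unused target observations. Let $\beta^{(i-1)}$ minimize their residual sum of squares over the affine space $\{\beta^{(i)}+S_i(\psi):\psi\in\mathcal D\}$.
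3. Return $\hat\beta_{\rm tg}=\beta^{(0)}$.

The algorithm takes only the data as input and reads each external observation at most once. It uses $(Nd+nd^2)L^{O(1)}$ arithmetic operations.

### 4.2 Theoretical Analysis

Let $\delta_N$ denote the external-data term in the upper bounds above:

- $\delta_N=\sqrt{d/N}$ under the upper-bound hypotheses of Theorem 1 or Theorem 2(II);
- $\delta_N=(d/N)^{\theta/2-\eta}$ under those of Theorem 2(I);
- $\delta_N=e^{-(1-\eta)b\sqrt L/\sigma}$ under those of Theorem 2(III).

**Theorem 3.** *In each of these cases, with probability at least $3/4$,*
$$
\|\hat\beta_{\rm tg}-\beta_0\|_\Sigma\le C\left(\sqrt{d/n}\wedge\delta_N\right)+\frac{CL^7}{\sqrt n}.
$$
*If the target sample satisfies Assumption 1, the bound holds with $\delta_N=\infty$ for arbitrary external data independent of it.*

The last statement limits negative transfer. To illustrate the first, take $n=Cd$, $N=d^2$, Laplace errors, 70% outliers and any fixed gap. The target data alone give an error of constant order, and the external data alone need not identify $\beta_0$. Algorithm 1 has error $O(d^{-1/2}\log^7d)$.

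An additive term of order $n^{-1/2}$ cannot be avoided when $f$ is unknown and there is an intercept. Moving the intercept by $n^{-1/2}$ and translating $f$ in the opposite direction leaves the external law unchanged. With normal $\xi$, the two target laws are then at bounded Kullback–Leibler divergence.

## 5 Conclusion

The value of a source with separated mean shifts is determined by the smoothness of its error density. Weighting residuals by nonnegative weights can fall far short of this value. Signed weights attain it, and a small target sample can learn them.

Several questions remain. We have not found the sharp constant in the critical gap for normal errors. Our upper bounds cover shifts of one sign, but our lower bounds use both signs, so faster rates may be possible when the sign is known. The powers of $L$ in Algorithm 1 were chosen to keep the proofs short. A practical version would need a much smaller space $\mathcal D$, and we have not studied one numerically.

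## A Supplementary Material

By a linear change of covariates, we take $\Sigma=I$. Write $\operatorname{sinc}z=(\sin z)/z$. We use three standard facts.

**(F1)** (Vershynin, 2012, Theorem 5.39.) Fix $a>0$. Consider $n'\ge Ck$ independent isotropic sub-Gaussian vectors in $\mathbb R^k$. Their sample second-moment matrix is within $a$ of $I$ in operator norm with probability at least $1-2e^{-cn'}$.

**(F2)** (Tsybakov, 2009, Theorem 2.5.) Let $M\ge2$. Suppose $M+1$ parameters are pairwise at distance at least $2s$, and their laws satisfy $\mathrm{KL}(P_j,P_0)\le(\log M)/200$. Then every estimator has error at least $s$ with probability at least $1/2$ under some $P_j$.

**(F3)** (Boas, 1954, §6.5.) Let $F$ be entire, of exponential type at most $a$, and bounded on $\mathbb R$. Then for $v\ne0$,
$$
\log|F(t_0+iv)|\le a|v|+\frac{|v|}\pi\int\frac{\log|F(t)|}{v^2+(t-t_0)^2}\,dt .
$$
In particular, $|F(t_0+iv)|\le e^{a|v|}\sup_{\mathbb R}|F|$.

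### A.1 Proof of Proposition 1

Put $D_a(u)=f(u-a)-f(u+a)$. Since $\psi$ is odd,
$$
\mathbb E\psi(y-s)=\int_0^\infty\psi(u)\{pD_{b-s}(u)-(1-p)D_s(u)\}\,du .
$$
The expression in braces is positive for $s\le0$.

For $a,u>0$, $D_a(u)$ is a fixed multiple of $\int_{(u-a)^2}^{(u+a)^2}(\nu+v)^{-(\nu+3)/2}dv$. Hence, for $0<s\le1\wedge(b/2)$,
$$
\frac{D_{b-s}(u)}{D_s(u)}\ge\frac b{2s}\left\{\frac{\nu+(u-s)^2}{\nu+(u+b)^2}\right\}^{(\nu+3)/2}\ge\frac b{2s}\{2(1+b)\}^{-\nu-3}.
$$
So the expression in braces stays positive up to the stated value of $s$. ∎

### A.2 Mathematical Details of Section 3

#### A.2.1 Proof of Proposition 2

Put $a=(1-p)/8$ and $\rho=p+4a<1$. We may decrease the constant $\bar r$ as needed. By (F1) and Markov's inequality, with probability at least $0.9$,
$$
\|\hat\Sigma^{-1}-I\|\le a,\qquad\|\beta^{(J)}-\beta_0\|\le C\sqrt{d/n}\le\bar r . \tag{3}
$$

**Lemma 1.** *Let $g$ be an $r$-kernel of cost $V$, where $e^{-L/2}\le r\le\bar r$. Let $\psi$ satisfy*
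$$
\|\psi\|_\infty\le2V,\qquad\sup_u|\mathbb E\psi(u+\varepsilon)-g(u)|\le Ce^{-L}. \tag{4}
$$
*Condition on the data used before round $i$. If (3) holds and $\|\beta^{(i)}-\beta_0\|\le r$, then*
$$
\|\beta^{(i)}+S_i(\psi)-\beta_0\|\le(p+3a)r
$$
*with probability at least $1-CV^2d/(N_ir^2)$.*

*Proof.* Let $\Delta=\beta_0-\beta^{(i)}$ and $B=\mathbb E\{xx^\top1(\gamma=0)\}$, so that $(1-p)I\preceq B\preceq I$. Let $Y=x\,\psi(x^\top\Delta+\gamma+\varepsilon)$.

Replace $\psi$ by $g$ using (4). For inliers, use $|g(z)-z|\le z^2/(2\sqrt r)$. For outliers, use (K2) when $|x^\top\Delta|\le\sqrt r$, and $\|g\|_\infty\le r^{-1/2}$ otherwise. Taking inner products with unit vectors and applying Assumption 1 gives
$$
\|\mathbb EY-B\Delta\|\le Ce^{-L}+Cr^{3/2}+\frac r{\log(1/r)}+Cr^{-1/2}e^{-1/(2K^2r)} .
$$
Since $e^{-L}\le r^2$, this is at most $ar/2$ when $\bar r$ is small. Therefore $\|\Delta-\hat\Sigma^{-1}\mathbb EY\|\le(p+2a)r$. Finally, $\mathbb E\|Y\|^2\le4V^2d$, so Chebyshev's inequality completes the proof. ∎

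By (K3), the score (2) satisfies (4). Put
$$
\delta_*=C_1\delta,\qquad r_i=\bar r\wedge\rho^{-i}\delta_*,
$$
and let $\psi_i$ be the score of an $r_i$-kernel of cost $V$. Feasibility implies $\delta\ge e^{-L/2}$, so $r_J=\bar r$. Also $\rho r_i\le r_{i-1}$.

On the event (3), Lemma 1 and induction give $\|\beta^{(i)}-\beta_0\|\le r_i$ for all $i$, except with probability
$$
C\sum_{i=1}^J\frac{i^2\delta^2}{r_i^2}\le\frac{CJ^3\delta^2}{\bar r^2}+\frac{C\delta^2}{\delta_*^2}\sum_{i\ge1}i^2\rho^{2i}. \tag{5}
$$
Here we used $N_i\ge cN/i^2$ and $V^2d/N\le\delta^2$. Since $\delta\le L^{-4}$, the right side is below $0.1$ for large $C_1$ and $L$. The final error is at most $r_0\le\delta_*$. ∎

#### A.2.2 Lemmas for the upper bounds

The bound $\Lambda(t)\le A(1+t^2)$ implies $\Gamma(s)\le C\sqrt s$.

**Lemma 2.** *Under the upper-bound hypotheses of Theorem 1, the accuracy $C\sqrt{d/N}$ is feasible.*

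*Proof.* Let $t_j=\min\{t\ge1:\Lambda(t)\ge j\}$. Then $t_j\le j^2$, $t_j\to\infty$, and
$$
\sum_{j\le m}\frac1{t_j}=\int_1^\infty\frac{\#\{j\le m:t_j\le t\}}{t^2}\,dt\le\Gamma(m)\le2\Gamma(L).
$$
Put $a_j=2e^4/t_j$, and fix $j_0$ with $a_{j_0}\le1$. We can arrange that $2\sum_{j=j_0}^ma_j\le b/2$. In case (I) this follows by enlarging the constant $j_0$, and in case (II) it follows from $b\ge C\Gamma(L)$. Define
$$
P(z)=\prod_{j=j_0}^m\operatorname{sinc}(a_jz),\qquad Z=\int P(t)^2dt,\qquad g(u)=\frac{\sin u}{Z}\int P(t)^2e^{itu}\,dt .
$$
Then $g(0)=0$, $g'(0)=1$ and
$$
G(t)=\frac{P(t-1)^2-P(t+1)^2}{2iZ}.
$$
The function $P^2$ is the characteristic function of a sum of independent uniform variables, and this sum lies in $[-b/2,b/2]$. So $g$ vanishes outside that interval, and (K2) holds for $r\le b^2/4$.

Let $w(t)=\prod_{j=j_0}^m\{1\wedge(a_j|t|)^{-1}\}$. Then $|P(t+iv)|\le e^{C\sqrt L|v|}w(t)$. Moreover,
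$$
w(t)\le C(1+|t|)^{-4},\qquad w(t)\le Ce^{-4\{\Lambda(|t|+1)\wedge m\}}. \tag{6}
$$
The first bound uses the first four factors. For the second, let $|t|\ge1$. Every $j\le\Lambda(|t|+1)$ has $t_j\le2|t|$, and hence $a_j|t|\ge e^4$.

Put $s=\sum_{j=j_0}^ma_j^2\le m$. Since $P(t)\ge1-st^2/6$, we have $Z\ge c(1+s)^{-1/2}$. Since $|\operatorname{sinc}u|\le e^{-(u^2\wedge1)/6}$ and $a_j\le1$, we have $|P(t)|\le e^{-s/6}$ for $|t|\ge1$. Thus the probability density $P^2/Z$ is at most $Cw$ outside $[-1,1]$. By (6), $\int(1+t^2)|G|\le C$, which gives (K1) for small $r$.

Take $T=t_m\le4L^2$, so that $\Lambda(T)=m$. The second bound in (6) gives $w(t\pm1)\le Ce^{-4\{\Lambda(|t|)\wedge m\}}$. It follows that
$$
\int_{-T}^T|G(t)|e^{\Lambda(|t|)}dt\le e^{\Lambda(2)}+C\int e^{-3\Lambda(|t|)}dt\le C,\qquad\int_{|t|>T}|G|\le C\sqrt m\,e^{-4m}.
$$
For $0\le t\le T$ and $|v|\le1$, it also gives
$$
|G(t+iv)|e^{\Lambda(t)}\le C\sqrt m\,e^{C\sqrt L-7\Lambda(t)} .
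$$
These are (K3) and (K4) with a constant cost $V$. ∎

For the exact exponents we use, on the strip $|\operatorname{Im}z|\le\tau$, the function
$$
W_{b,\tau}(z)=\frac2\pi\arccos\frac{\cosh\{\pi z/(2\tau)\}}{\cosh\{\pi b/(2\tau)\}} .
$$
The ratio has nonnegative real part and is purely imaginary on the edges of the strip. It belongs to $[1,\infty)$ exactly on the slits $\{u\in\mathbb R:|u|\ge b\}$.

Hence $\operatorname{Re}W_{b,\tau}$ is continuous, takes values in $[0,1]$, and is harmonic off the slits. It equals $1$ on the edges, $0$ on the slits and $\theta(b,\tau)$ at the origin. The boundary values of $W_{b,\tau}$ on the two sides of a slit differ only in sign. So $\cosh(\lambda W_{b,\tau})$ is analytic on the whole strip.

**Lemma 3.** *Under the upper-bound hypotheses of Theorem 2, the following accuracies are feasible: $(d/N)^{\theta/2-\eta}$ in (I), provided $\eta<\theta/2$; $C\sqrt{d/N}$ in (II); and $e^{-(1-\eta)b\sqrt L/\sigma}$ in (III).*

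*Proof.* Put $\ell=\log\{2\log(1/r)/r\}$, which decreases in $r$. Choose $b_1$ with $b_1\ge c$ and $b-b_1\ge c$. We take
$$
g(z)=q(z)\,e^{-\kappa z^2/2}\sin z
$$
for a constant $\kappa>0$. The function $q$ will satisfy the following:

- $q(0)=1$, and $|q|\le1$ on $\mathbb R$.
- $|q(u)|\le2e^{-\ell}$ for real $|u|\ge b_1$.
- $q$ is analytic with $|q(u+iv)|\le e^{C\ell|v|}$ on a strip of constant width.

Then (K2) holds for small $r$. Cauchy's estimate on circles of radius $c/\ell$ gives $\|g''\|_\infty\le C\ell^2$, and hence (K1).

Shifting the Fourier integral to the line $\operatorname{Im}z=-Y$ gives, for $t\ge0$ and $|v|\le1$,
$$
|G(t+iv)|\le Ce^{Y+\kappa Y^2/2-tY}\sup_u|q(u-iY)| . \tag{7}
$$
If $V\le e^{L/2}$, then (K3) and (K4) hold with $T=4L^2$ as soon as
$$
|G(t+iv)|e^{\Lambda(t)}\le(V/4)e^{-\sqrt t}\qquad(t\ge0,\ |v|\le1). \tag{8}
$$
The costs found below increase with $\ell$. It is therefore enough to check $V\le\delta e^{L/2}$ at $r=\delta$.

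*Analytic width $\tau$.* Fix $\tau_1>\tau_+>\tau$. Put $\theta_1=\theta(b_1,\tau_1)\ge c$ and
$$
q(z)=\frac{\cosh\{(\ell/\theta_1)W_{b_1,\tau_1}(z)\}}{\cosh\ell}.
$$
The function $W_{b_1,\tau_1}$ takes values in $[0,\theta_1]$ on $[-b_1,b_1]$ and is imaginary on the slits. This gives the first two properties of $q$. On the strip, $|q|\le e^{\ell(1-\theta_1)/\theta_1}$, so the three-lines theorem gives the third. Taking $\kappa=1$ and $Y=\tau_1$ in (7) proves (8) with
$$
V=Ce^{\ell(1-\theta_1)/\theta_1}.
$$

For (I), choose constants $b_1,\tau_1$ with $\theta_1>\theta-\eta$. At $r=\delta=e^{-(\theta/2-\eta)L}$, we get $V/\delta\le L^C\delta^{-1/\theta_1}\le e^{L/2}$.

For (II), take $\tau_1=(1+\eta/2)\tau$ and $b_1=(2\tau_1/\pi)\log L$. Then $1-\theta_1\le\operatorname{sech}(\log L)\le2/L$. Since $\ell\le L$ for $r\ge e^{-L/2}$, the cost is bounded by a constant.

*Normal errors.* Here $\Lambda(t)=\sigma^2t^2/2+C$. Put $\lambda=\ell/b_1$ and
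$$
q(z)=\frac{\cosh\big(\lambda\sqrt{b_1^2-z^2}\big)}{\cosh\ell}.
$$
This function is entire, of exponential type $\lambda$, and has the first two properties. By (F3), $|q(u+iv)|\le e^{\lambda|v|}$. Taking $Y=(t-\lambda-1)_+/\kappa$ in (7) gives
$$
|G(t+iv)|\le C\exp\{-(t-\lambda-1)_+^2/(2\kappa)\}.
$$
For any fixed $\eta_1>0$,
$$
\Lambda(t)+\sqrt t\le C+\frac{(1+\eta_1)\sigma^2}2\Big\{(1+\eta_1)(\lambda+1)^2+(1+1/\eta_1)(t-\lambda-1)_+^2\Big\}.
$$
So for a small enough $\kappa$, (8) holds with $V=C\exp\{(1+\eta_1)^2\sigma^2(\lambda+1)^2/2\}$.

Choose $\eta_1$ and $b_1$ with $(1+\eta_1)(1-\eta)b/b_1<1$. At $r=\delta=e^{-(1-\eta)b\sqrt L/\sigma}$, we get $V\le e^{(1/2-c)L}\le\delta e^{L/2}$. ∎

#### A.2.3 Lemmas for the lower bounds

Under Assumptions 3 and 4, $f$ is smooth and vanishes at infinity. For a real, continuous, compactly supported $\psi$, define
$$
g_\psi(u)=\int\psi(v)f(v-u)\,dv,\qquad\|\psi\|_*^2=\int\frac{\psi(v)^2}{1+v^2}\,dv .
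$$
If a function $H$ has Fourier transform $\hat H$, the Cauchy–Schwarz inequality and Plancherel's identity give
$$
\Big|\int\psi H\Big|\le C\|\psi\|_*\big(\|\hat H\|_2+\|\hat H'\|_2\big). \tag{9}
$$

**Lemma 4.** *Suppose Assumptions 1–4 hold. Let $0<h\le1$, $V>0$ and $b\le L$. Suppose that no continuous, compactly supported $\psi$ satisfies*
$$
g_\psi'(0)=1,\qquad\sup_{|u|\ge b+2h}|g_\psi(u)|\le4h/p,\qquad\|\psi\|_*\le V. \tag{10}
$$
*Then, with constants $c,C_0$ that do not depend on $b$,*
$$
R(b)\ge c\left\{\sqrt{d/n}\ \wedge\ h/L\ \wedge\ e^{-C_0(1+b^2)}V\sqrt{d/N}\right\}.
$$

*Proof.* *Step 1: duality.* Let $S=\{u:|u|\ge b+2h\}$. By homogeneity,
$$
|g_\psi'(0)|\le\max\Big\{\frac p{4h}\sup_S|g_\psi|,\ \frac{\|\psi\|_*}V\Big\}.
$$
Extend the functional $(g_\psi|_S,\psi)\mapsto g_\psi'(0)=-\int\psi f'$ to $C_0(S)\times L^2\{(1+v^2)^{-1}dv\}$ by the Hahn–Banach theorem. The Riesz representation theorems give a signed measure $\omega$ on $S$ and a function $\zeta$ such that
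$$
-f'=f*\omega+\zeta,\qquad|\omega|(\mathbb R)\le\frac p{4h},\qquad\int(1+v^2)\zeta(v)^2dv\le V^{-2}.
$$
Integrating the identity gives $|\omega(\mathbb R)|=|\int\zeta|\le\sqrt\pi/V$.

*Step 2: the contamination.* A subscript $v$ on $\omega$ or $|\omega|$ denotes translation by $v$. Let $\mu=\int_{-h}^h|\omega|_v\,dv$, which has mass at most $p/2$. Let $\Pi$ be the law with density $(b+2)/(2u^2)$ on $|u|\ge b+2$. Let $\mathsf D_s$ be the point mass at $s$. For $|s|\le h$, define
$$
Q_s=(1-p)\mathsf D_s+\mu+\{p-\mu(\mathbb R)\}\Pi-(1-p)\int_0^s\{\omega_v-\omega(\mathbb R)\Pi\}\,dv .
$$
This has total mass one. It is nonnegative, because $\mu$ dominates $|\int_0^s\omega_v\,dv|$ and $h|\omega(\mathbb R)|\le p/4$. Apart from the atom at $s$, it is supported on $|u|\ge b+h$. For $|s|>h$, put $Q_s=\mathsf D_s$.

Under the parameter $\beta$, let $x^\top\beta+\gamma$ have conditional law $Q_{x^\top\beta}$, and let $\xi$ be standard normal. Then Assumption 2 holds.

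*Step 3: divergences.* Put $f_s=f*Q_s$. For $|s|\le h$,
$$
f_s-f_0=(1-p)\int_0^s\{\zeta(\cdot-v)+\omega(\mathbb R)\,f*\Pi\}\,dv .
$$
We have $f_0\ge(1-p)f+(p/2)f*\Pi$. Use the first term for $|u|\le b+3$ and the second otherwise. The lower bound on $f$ then gives
$$
f_0(u)\ge\frac1{B(1+u^2)},\qquad B=e^{C(1+b^2)} .
$$
Also $\int(f*\Pi)^2/f_0\le2/p$. By Minkowski's inequality,
$$
\mathrm{KL}(f_s,f_0)\le\int\frac{(f_s-f_0)^2}{f_0}\le\frac{CBs^2}{V^2}\qquad(|s|\le h).
$$
For $|s|>h$, Jensen's inequality and $\int(1+u^2)f^2<\infty$ give $\mathrm{KL}(f_s,f_0)\le\log\{CB(1+s^2)\}$.

Let $\|\beta\|\le\delta\le h/L$. Then $\mathbb P(|x^\top\beta|>h)\le2e^{-L^2/K^2}$. Since $N=de^L$, the joint laws of the two samples satisfy
$$
\mathrm{KL}(P_\beta,P_0)\le\frac{n\delta^2}2+\frac{CNB\delta^2}{V^2}+CdL^2e^{L-L^2/(2K^2)} .
$$
This is at most $d/300$ when $\delta$ is a small multiple of the minimum in the statement.

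*Step 4: packing.* Take a maximal $\delta/3$-separated subset of the ball of radius $\delta$ that contains $0$. By comparing volumes, it has $M+1\ge3^d$ points. So $M\ge2^d$, and (F2) gives $R(b)\ge\delta/6$. ∎

**Lemma 5.** *Let $F$ be analytic on $|\operatorname{Im}z|\le\tau$ with $|F|\le M$. Suppose $|F(u)|\le\mu$ for real $|u|\ge b$, where $0<\mu\le M$. Then*
$$
|F'(0)|\le\frac{e^4\{2+\log(M/\mu)\}}{b\wedge\tau}\;\mu\,(M/\mu)^{\theta(b,\tau)} .
$$

*Proof.* Apply the maximum principle for subharmonic functions that are bounded above on the slit strip. It gives
$$
|F(z)|\le\mu(M/\mu)^{\operatorname{Re}W_{b,\tau}(z)}.
$$
By Harnack's inequality on the disc of radius $b\wedge\tau$, we have $\operatorname{Re}W_{b,\tau}(z)\le\theta(b,\tau)+4s$ when $|z|=s(b\wedge\tau)$ and $s\le1/2$. Apply Cauchy's estimate with $s=1/\{2+\log(M/\mu)\}$. ∎

#### A.2.4 Proof of Theorem 1

Proposition 2 and Lemma 2 give $R(b)\le C\sqrt{d/N}$, and the pilot gives $R(b)\le C\sqrt{d/n}$. This proves the upper bounds.

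For the lower bound, by monotonicity we may take $b=c_1\Gamma(L)$ for a small constant $c_1$. Then $b\ge2$ for large $L$, and $b^2\le Cc_1^2L$. Put
$$
h=e^{-L/4},\qquad V=e^{(C_0+1)(1+b^2)}\le e^{L/8}.
$$
The claim follows from Lemma 4 once we rule out (10). Suppose that $\psi$ satisfies (10). The constants below do not depend on $c_1$.

Let $w(u)=\operatorname{sinc}^4(u/4)$. Its Fourier transform is continuously differentiable and supported on $[-1,1]$. Put
$$
F(t)=\int g_\psi(u)w(u)e^{-itu}du=\int\psi\cdot\{f*(we^{-it\,\cdot})\} .
$$
By (9) and Assumption 4, $|F(t)|\le CVe^{-\Lambda((|t|-1)_+)/A}$. Fourier inversion then gives
$$
1=(g_\psi w)'(0)\le\int|t||F(t)|\,dt\le C(V\|F\|_\infty)^{1/2}.
$$

Define $F_0$ as $F$, but with the integral in $u$ restricted to $[-2b,2b]$. Then $F_0$ is entire and of exponential type at most $2b$. By (10), $|F-F_0|\le Ch$ on $\mathbb R$. Writing $\lambda(t)=\Lambda((|t|-1)_+)\wedge L$, we obtain
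$$
\sup_{\mathbb R}|F_0|\ge c/V,\qquad|F_0(t)|\le CVe^{-\lambda(t)/(4A)} .
$$

The function $\lambda$ is even and nondecreasing in $|t|$. So its integral against a translated Cauchy density is smallest when the translation is zero. Applying (F3) at height $b$ therefore gives
$$
\sup_{t_0}\log|F_0(t_0+ib)|\le2b^2+\log(CV)-\frac b{4\pi A}\int\frac{\lambda(t)}{b^2+t^2}\,dt .
$$
Applying (F3) to $F_0(\cdot+ib)$ shows that the left side is at least $\log(c/V)-2b^2$. Since $\log V\le Cb^2$, it follows that
$$
\int\frac{\lambda(t)}{b^2+t^2}\,dt\le Cb .
$$
For $s\ge b$ we have $b^2+(s+1)^2\le5s^2$. Hence
$$
\Gamma(L)\le\int_1^b2A\,ds+5\int_b^\infty\frac{\lambda(s+1)}{b^2+(s+1)^2}\,ds\le Cb=Cc_1\Gamma(L).
$$
This is a contradiction for small $c_1$. ∎

#### A.2.5 Proof of Theorem 2

In (I) we may assume $\eta<\theta/2$, since decreasing $\eta$ strengthens the claim. The upper bounds follow from Proposition 2, Lemma 3 and the pilot bound.

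For the lower bounds, suppose $\psi$ satisfies (10). The Fourier transform of $f(\cdot-z)$ is $\varphi(t)e^{itz}$. By (9), $g_\psi$ extends analytically, with
$$
|g_\psi(z)|\le CV(1+|z|)\,\big\|(|\varphi(t)|+|\varphi'(t)|)\,e^{|t\operatorname{Im}z|}\big\|_2 .
$$
Consider $F(z)=g_\psi(z)/\{1+z^2/(4\tau_2^2)\}$ on the strip $|\operatorname{Im}z|\le\tau_2$. It has $F'(0)=1$ and is bounded by $M$, where:

- $M=CV$ if $f$ has analytic width $\tau$ and $\tau_2<\tau$ is fixed;
- $M=CV(1+\tau_2)^2e^{\tau_2^2/(2\sigma^2)}$ for normal errors and any $\tau_2>0$.

In each case below, $\log(M/h)\le CL$. Put $\theta_2=\theta(b+2h,\tau_2)$. Lemma 5 with $\mu=4h/p$ gives
$$
1\le CL\,h\,(M/h)^{\theta_2}. \tag{11}
$$
We choose $h$ and $V$ so that (11) fails for large $L$. Lemma 4 then gives the stated bounds.

*(I)* Take $h=Le^{-(\theta/2+\eta)L}$ and $V=he^{L/2}$. Choose $\tau_2$ close enough to $\tau$ that $\theta_2\le\theta+\eta$ for large $L$. The right side of (11) is at most $CL^2e^{-\eta L/2}$.

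*(II)* By monotonicity, take $b=(1-\eta)b_*$. Let $\tau_2=(1-\eta/2)\tau$, $h=e^{-L/4}$ and $V=\exp(L^{\eta/4})$. Then
$$
1-\theta_2\ge\frac2\pi\operatorname{sech}\frac{\pi(b+2h)}{2\tau_2}\ge cL^{-1+\eta/2}.
$$
The right side of (11) is at most $CL\exp(L^{\eta/4}-cL^{\eta/2})$. In Lemma 4, $e^{-C_0(1+b^2)}V\ge\exp(L^{\eta/5})$, because $b\le C\log L$.

*(III)* Take $\tau_2=\sigma\sqrt L$, $h=L^{-2}e^{-b\sqrt L/\sigma}$ and $V=he^{L/2}$. Then $M/h\le CLe^L$. Since $\arccos(\operatorname{sech}s)=\int_0^s\operatorname{sech}v\,dv\le s$, we have $\theta_2\le(b+2h)/\tau_2$. The right side of (11) is at most $C/L$. ∎

### A.3 Mathematical Details of Section 4

#### A.3.1 Lemmas for the proof

**Lemma 6.** *Under Assumption 3, let $\psi$ be the score (2) of a kernel of cost $V\le e^{L/2}$. Then some $\tilde\psi\in\mathcal D$ satisfies $\|\tilde\psi-\psi\|_\infty\le Ce^{-L}$.*

*Proof.* Put $H=G/\varphi$ and $D=m^3$. Then $\psi(u)=2\operatorname{Re}\int_0^TH(t)e^{itu}dt$. We treat $u\ge0$. For $u<0$, reflect the contour below into the lower half-plane. A slice with left endpoint $s\ge0$ has length at most $2(1+s)/m$.

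First let $s\le3Am$. The slice has length at most $8A$, and (K3) gives $\|\psi^{(D)}\|_\infty\le VT^D$. The Taylor polynomial of degree $D-1$ therefore has error at most
$$
V(8AT)^D/D!\le V(32eA/m)^D\le e^{-L}.
$$

Now let $u\ge3Am$. Deform $[0,T]$ into the polygonal path with vertices $0$, $1+i/A$, $T+i/A$ and $T$. By Assumption 3 and (K4), $H$ is analytic and bounded by $e^L$ on the enclosed region away from $0$, so the integral is unchanged.

The second segment contributes at most $2Te^{L-u/A}\le2Te^{-2L}$ to $\psi$. By (K4), the third contributes at most $2e^{-L}$. The contribution $\psi_0$ of the first segment satisfies, for every $j\ge0$,
$$
|\psi_0^{(j)}(u)|\le4e^L\int_0^\infty(2t)^je^{-tu/A}dt=2e^Lj!\,(2A/u)^{j+1}.
$$
A slice with $s>3Am$ has length at most $4s/m$. On it, the Taylor polynomial of $\psi_0$ of degree $D-1$ has error at most $2e^L(8A/m)^D\le e^{-L}$. Beyond the last slice, $u\ge\sinh(3m)$, so $|\psi_0(u)|\le e^{-L}$. ∎

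**Lemma 7.** *Let $\mathcal A$ be a fixed affine space of dimension at most $k$. Let $\beta'$ be its closest point to $\beta_0$, and suppose $\|\beta'-\beta_0\|\le2$. Let $\tilde\beta$ be the least-squares estimator over $\mathcal A$ from $n'$ target observations. Then, for $0<s\le1$,*
$$
\mathbb P\big(\|\tilde\beta-\beta_0\|^2>\|\beta'-\beta_0\|^2+s^2\big)\le\frac{Ck}{n's^2}.
$$

*Proof.* The bound is trivial unless $n'\ge Ck$. Let $P$ be the orthogonal projection onto the direction space of $\mathcal A$. By (F1), the sample second-moment matrix on this space is at least $I/2$, except with probability $C/n'$. On that event,
$$
\|\tilde\beta-\beta'\|\le2\,\Big\|\frac1{n'}\sum_jPx_j\{\xi_j+x_j^\top(\beta_0-\beta')\}\Big\| .
$$
The summands have mean zero, because $P(\beta_0-\beta')=0$. By Assumption 1, their second moments are at most $Ck$. Chebyshev's inequality and the Pythagorean identity complete the proof. ∎

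#### A.3.2 Proof of Theorem 3

If $n<L^{14}$, the estimator is the pilot. By (3), its error is at most $1\le L^7/\sqrt n$. So assume $n\ge L^{14}$, which gives $n_i\ge cn/i^2$. In each round, the target batch is independent of the affine space being searched, so Lemma 7 applies conditionally.

First let the external data be arbitrary. The affine space in round $i$ contains $\beta^{(i)}$. Apply Lemma 7 with $s^2=L^{12}/n$. On the event (3), induction gives, for all $i$,
$$
\|\beta^{(i)}-\beta_0\|^2\le Cd/n+(J-i)s^2\le Cd/n+2L^{14}/n\le4,
$$
except with probability $CkJ^3/L^{12}\le C/L$. This proves the bound with $\delta_N=\infty$.

Now let $\delta\le C\delta_N$ be a feasible accuracy from Lemma 2 or Lemma 3. Repeat the proof of Proposition 2 with
$$
\delta_*=C_1(\delta^2+k/n)^{1/2},\qquad r_i=\bar r\wedge\rho^{-i}\delta_* .
$$
By Lemma 6, $\mathcal D$ contains a deterministic function $\tilde\psi_i$ that satisfies (4) for an $r_i$-kernel. The algorithm does not need to know this function.

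Suppose $\|\beta^{(i)}-\beta_0\|\le r_i$. By Lemma 1, the affine space searched in round $i$ contains a point within $(p+3a)r_i$ of $\beta_0$. Lemma 7 with $s=ar_i$ then gives
$$
\|\beta^{(i-1)}-\beta_0\|\le(p+4a)r_i\le r_{i-1}.
$$
The two steps fail with conditional probability at most $Ci^2(\delta^2+k/n)/r_i^2$.

The total failure probability is therefore bounded by (5), with $\delta^2+k/n$ in place of $\delta^2$. Since $J^3k/n\le CL^{-3}$, it is below $0.1$ for large $C_1$ and $L$. Together with (3), this shows that with probability at least $0.8$,
$$
\|\hat\beta_{\rm tg}-\beta_0\|\le\delta_*\le C\delta_N+CL^7/\sqrt n .
$$
Using whichever of the two bounds is smaller completes the proof. ∎
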